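\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\her}{\mathsf{h}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
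\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\allowdisplaybreaks[1]
\title{Sharp Sample Lower Bounds for Positive ReLU Networks\\under Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how few samples suffice to learn a positive, bias-free ReLU network
of width $k$ to squared error $\eps$ from $d$-dimensional Gaussian inputs.
We work in the model in which Zheng proved polynomial learnability: the
label noise is conditionally centered and has second moment at most
$\sigma^2$. For $2\leq k\leq1/\eps$, $d\geq C\log k$ and $\sigma\geq1$, the
minimax sample complexity is
$\widetilde\Theta(\sigma^2dk^{2/3}\eps^{-4/3})$. The parametric rate thus
fails already for two neurons. At widths just above an integer power of
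$d$, predictors of low degree in the labels need nearly $k$ times more
samples. For unrestricted width this amounts to $d^{1-o(1)}\eps^{-3}$
samples, even with conditional noise variance at most one, against a minimax
value of $\widetilde\Theta(d\eps^{-2})$. We match this barrier: under bounded
conditional variance, a polynomial-time algorithm learns every positive
network from $\tO(d\eps^{-3})$ samples. Both lower bounds come from splitting
one neuron inside a thin slab. The upper bounds use a dimension-free
transport inequality for the hidden directions and a tensor compression
scheme with dyadic spectral thresholds.
\end{abstract}

\section{Introduction}
Once a class is known to be learnable in polynomial time, the next question
is which polynomial is the right one. For positive sums of $k$ bias-free
ReLUs under Gaussian inputs, Zheng~\cite{zheng} obtained squared error
$\eps$ with $(1+\sigma^2)\poly(d,k,1/\eps)$ samples and operations, and
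proposed reducing the exponents. A count of parameters suggests that this
program should end near $\sigma^2dk/\eps$ samples. We show that it must stop
earlier, for one statistical and one computational reason.

Both obstructions appear in a single family of networks. Replace a neuron
by two copies tilted in opposite directions by an angle of order $\rho$.
The function changes by order $\rho^3$ in squared $L^2$ norm, and the change
is concentrated in a slab of width $\rho$. Zheng's model bounds only the
average noise variance, so the variance in that slab may be of order
$\sigma^2/\rho$. One sample then carries information of order
$\rho^4/\sigma^2$ about the tilt, which produces the exponent $4/3$. If the
neuron is split into many pairs, the pairs also mask each other's low-order
moments. Low-degree predictors must rely on higher moments, which need more
samples.

We complement each obstruction with an upper bound. On the statistical side,
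two width-$k$ networks at $L^2$ distance $r$ have hidden directions within
transport distance $\tO(k^{1/3}r^{2/3})$. This inequality controls a least
squares estimator wherever the noise is placed. On the computational side,
we compress Hermite moments up to degree $\eps^{-2/3}$ and measure the
compression loss in operator norm. A monotone spectral potential keeps the
average dimension small enough to reach $\tO(d\eps^{-3})$ samples.

\paragraph{Relation to prior work.}
Positive networks were learned in polynomial time for fixed $k$
in~\cite{dkkz} and for fixed $\eps$ in~\cite{dk}. Fully polynomial learners
are due to Zheng~\cite{zheng} and to Diakonikolas, Diakonikolas, Wang and
Zarifis~\cite{ddwz}; Liu and Yan~\cite{liuyan} allow a few negative weights.
The main theorems of these three papers leave the exponents unspecified.
Our algorithm builds on the recursive compression
of~\cite{liliu,dk,zheng}, and in particular on Zheng's exact isometries in
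ordered tensor spaces. The multilinear Hermite queries that we use in place
of localization are a discrete form of It\^o's iterated
integrals~\cite{ito}.

Rates for networks of unbounded width, including the $d\eps^{-2}$ upper
bound without computational limits, are well studied~\cite{bach,kb}.
Heteroscedastic noise is known to affect least squares through the local
envelope of the class~\cite{kp}. Atom splitting and transport inequalities
are standard tools for finite mixtures~\cite{chen,dwyz}, and multiscale
transport bounds go back to Dudley~\cite{dudley}. Our transport inequality
combines this multiscale approach with the Gaussian contractions of Zheng's
decoder. The cubic scale in our example is that of Zheng's tangent
approximation.

The low-degree framework for estimation is due to Schramm and
Wein~\cite{sw}. The closest earlier lower bound is Wein's result for
overcomplete tensor decomposition~\cite{wein}, where the other components
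also act as noise. As in~\cite{wein,sohnwein}, we bound correlations by a
dual certificate in the latent variables. Earlier hardness results for wide
networks with other activations assume hardness of tensor
decomposition~\cite{mm} or use statistical queries~\cite{oko}.

\section{Models and main results}
Let $X\sim\N(0,I_d)$. A finitely supported measure $\mu$ on the unit sphere
defines the network $f_\mu(x)=\int\relu(u^\top x)\,d\mu(u)$. The class $\Fk$
consists of the networks for which $\mu$ is nonnegative, has mass at most
one, and has at most $k$ atoms. The conditional-mean model
of~\cite[Theorem~2.2]{zheng} is
\begin{equation}
 \E[Y\mid X]=f(X),\qquad f\in\Fk,\qquad \E[(Y-f(X))^2]\leq\sigma^2.
 \label{eq:model}
\end{equation}
Let $n^*(d,k,\sigma,\eps)$ be the least number of independent examples from
which some learner, for every distribution satisfying \eqref{eq:model},
returns $h$ with $\norm{h-f}_2^2\leq\eps$ with probability at least $2/3$.
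Neither the running time nor the form of $h$ is restricted.

\begin{theorem}[Minimax sample complexity]
\label{thm:minimax}
Let $k\geq2$, $0<\eps\leq c$, $\kappa=\min\{k,1/\eps\}$ and
$d\geq C\log(2\kappa)$. Then
\[
 \frac{c\,\sigma^2d\,\kappa^{2/3}}{\eps^{4/3}\log^8(2\kappa)}
 \ \leq\ n^*(d,k,\sigma,\eps)\ \leq\
 \frac{C(1+\sigma^2)d\,\kappa^{2/3}}{\eps^{4/3}}\log^3\frac{2+\sigma}{\eps}.
\]
The lower bound holds for conditionally Gaussian noise whose variance
function is known to the learner. The upper bound is attained with output
in $\Fk$.
\end{theorem}

Two neurons therefore require $\Omega(\sigma^2d\eps^{-4/3})$ samples. One
neuron needs only $\tO((1+\sigma^2)d/\eps)$, by Lemma~\ref{lem:clip} and the
identity $f(x)=\relu(2\E[YX]^\top x)$.

A \emph{degree-$D$ predictor} is a polynomial $P$ of total degree at most $D$
in the labels $Y_1,\ldots,Y_n$. Its coefficients may be arbitrary measurable
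functions of the inputs $X_1,\ldots,X_n$ and of an independent test input
$X_0$. Kernel ridge regression with any fixed kernel has degree one.
Polylogarithmic degree is the customary proxy for polynomial
time~\cite{sw,wein}.

\begin{theorem}[Lower bound for low-degree predictors]
\label{thm:lowdegree}
For every integer $j\geq1$ there are $C_j,c_j>0$ with the following property.
Let $D\geq1$, $L=(2D)^{C_j}$ and $\sigma\geq1$, and suppose that
\[
 Ld^j\leq k\leq d^{j+1},\qquad 0<\eps\leq\frac{c_j}{k},\qquad
 n\leq\frac{\sigma^2d^{j+1}k^{2/3}}{L\,\eps^{4/3}}.
\]
There is a prior on distributions satisfying \eqref{eq:model} under which
every degree-$D$ predictor has $\E[(P-f(X_0))^2]>\eps$. If $\eps=c_j/k$,
these distributions also satisfy $\Var(Y\mid X)\leq\sigma^2$.
\end{theorem}

Take $D=d^{o(1)}$ and $k=\lceil Ld^j\rceil$. The threshold is then
$\sigma^2d^{1-o(1)}k^{5/3}\eps^{-4/3}$, nearly $k$ times the minimax value.
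At $\eps=c_j/k$ it equals $\sigma^2d^{1-o(1)}\eps^{-3}$. Hence a guarantee
of $O(d^a\eps^{-b})$ samples for such predictors, valid for all widths and
unit conditional variance, requires $a+bj\geq1+3j$ for every $j$. This
forces $b\geq3$, and $a\geq1$ when $b=3$. Both exponents are achieved in
polynomial time.

\begin{theorem}[Polynomial learning at the low-degree threshold]
\label{thm:algorithm}
Suppose that \eqref{eq:model} holds for some unknown $k$ and that
$\Var(Y\mid X)\leq\sigma^2$ almost surely. Given $\sigma$ and
$\eps\in(0,1/2)$, a randomized algorithm uses
$\tO((1+\sigma^2)d\eps^{-3})$ samples and $\poly(d,1+\sigma,1/\eps)$
operations and, with probability at least $2/3$, returns $h$ with
$\norm{h-f}_2^2\leq\eps$. The output is an arithmetic circuit of polynomial
size.
\end{theorem}

\paragraph{Computational model.}
As in~\cite{zheng}, we count real-arithmetic operations and allow
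comparisons, square roots, Gaussian sampling and symmetric
eigendecomposition.

\paragraph{Notation.}
The letters $C,c$ denote positive universal constants whose values may vary.
The relation $\lesssim_j$ hides a factor depending only on $j$, and $\tO$
hides polylogarithmic factors in the parameters. For random variables,
$\norm{\cdot}_p$ is the $L^p$ norm over all their randomness. For unit
vectors, $\dist(u,v)=\min\{\norm{u-v},\norm{u+v}\}$. The standard Gaussian
density is $\phi$, and $\Sym_j$ is the orthogonal projection onto symmetric
tensors of order $j$.

\section{Hermite moments and transport stability}
Let $\her_q$ be the order-$q$ probabilists' Hermite tensor divided by
$\sqrt{q!}$, so that $\E\inner{A}{\her_q(X)}^2=\norm{\Sym_qA}_\Frob^2$.
Define the moment matrices
\[
 M_j(\mu)=\int u^{\otimes j}(u^{\otimes j})^\top d\mu(u),
\]
which we also regard as tensors of order $2j$. With $\ell_\mu=\int u\,d\mu$,
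the Hermite expansion of ReLU gives the orthogonal decomposition
\begin{equation}
 f_\mu(x)=\tfrac12\ell_\mu^\top x+
 \sum_{j\geq0}\alpha_j\inner{M_j(\mu)}{\her_{2j}(x)},\qquad
 |\alpha_j|\asymp(j+1)^{-5/4};
 \label{eq:hermite}
\end{equation}
see~\cite[Section~3.1]{zheng}. We compare hidden directions in the transport
distance
\[
 \W(\mu,\nu)=\sup\Bigl\{\int\varphi\,d(\mu-\nu):\
 |\varphi|\leq1,\ |\varphi(u)-\varphi(v)|\leq\dist(u,v)\Bigr\},
\]
where $\varphi$ need only be defined on the union of the two supports.

\begin{proposition}[Dimension-free transport stability]
\label{prop:transport}
If $f_\mu,f_\nu\in\Fk$ and $r=\norm{f_\mu-f_\nu}_2$, then for every
$\rho\in(0,1]$,
\[
 \W(\mu,\nu)\leq C\sqrt{\log(2k/\rho)}\,\bigl(\rho+r\sqrt{k/\rho}\bigr).
\]
\end{proposition}

\begin{proof}
Let $S$ be the union of the supports and fix an admissible $\varphi$. For
$u\in S$, let $\Prob_u$ be the law of independent vectors $z_1,z_2,\ldots$
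with density $q_u(z)=\phi(z)(u^\top z)^2$. The proof
of~\cite[Lemma~4.1]{zheng} shows that
$\int\sqrt{q_uq_v}\leq1-\dist(u,v)^2/8$. Let $\widehat u_l$ maximize the
likelihood of $z_1,\ldots,z_{2^l}$ over $S$. Markov's inequality for the
square root of each likelihood ratio gives
\begin{equation}
 \Prob_u\{\dist(\widehat u_l,u)>s\}\leq2k\exp(-2^ls^2/8).
 \label{eq:mle}
\end{equation}

Choose $J=2^{l_*}\in[\rho^{-2},2\rho^{-2})$, and set $\Lambda=\log(2kJ^2)$
and $s_l=\sqrt{8\Lambda2^{-l}}$. Put $\xi_0=\varphi(\widehat u_0)$. For
$1\leq l\leq l_*$, let $\xi_l$ be
$\varphi(\widehat u_l)-\varphi(\widehat u_{l-1})$ clipped to
$[-2s_{l-1},2s_{l-1}]$. Thus $|\xi_l|\leq C\sqrt{\Lambda2^{-l}}$. By
\eqref{eq:mle}, except with probability $(l_*+1)/J^2\leq1/J$, every
$\widehat u_l$ is within $s_l$ of $u$. In that case nothing is clipped and
$\sum_l\xi_l=\varphi(\widehat u_{l_*})$. It follows that
\begin{equation}
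 \Bigl|\varphi(u)-\sum_{l\leq l_*}\E_u\xi_l\Bigr|\leq C\sqrt{\Lambda/J}
 \qquad(u\in S).
 \label{eq:telescope}
\end{equation}

The matrix $\Delta_j=M_j(\mu)-M_j(\nu)$ has rank at most $2k$. For
independent standard Gaussian $z_i$, the vector
$\mathbf z=z_1\otimes\cdots\otimes z_j$ is isotropic. Diagonalizing
$\Delta_j$ therefore gives, for every $j\geq2^l$,
\[
 \Bigl|\int\E_u\xi_l\,d(\mu-\nu)(u)\Bigr|
 =\bigl|\E[\xi_l\,\mathbf z^\top\Delta_j\mathbf z]\bigr|
 \leq\norm{\xi_l}_\infty\tr|\Delta_j|
 \leq\norm{\xi_l}_\infty\sqrt{2k}\norm{\Delta_j}_\Frob.
\]
By \eqref{eq:hermite}, $\sum_j\alpha_j^2\norm{\Delta_j}_\Frob^2\leq r^2$, so
some $j\in[2^l,2^{l+1})$ has $\norm{\Delta_j}_\Frob\leq C2^{3l/4}r$. Level
$l$ contributes at most $C\sqrt{k\Lambda}\,2^{l/4}r$. Summing over $l$ and
adding the error in \eqref{eq:telescope} proves the claim.
\end{proof}

\section{Split neurons and localized noise}
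Write $x=(t,z)\in\R\times\R^{d-1}$ and fix $\rho\in(0,1]$. For a unit vector
$v\in\R^{d-1}$,
\[
 \relu(t+\rho v^\top z)+\relu(t-\rho v^\top z)=2\relu(t)+F_v(x),
 \qquad F_v(x)=(\rho|v^\top z|-|t|)_+.
\]
Given unit vectors $v_1,\ldots,v_m$ and weights $a_i\in[0,1]$, define
\begin{equation}
 f=\frac1{3m}\sum_{i=1}^ma_i\bigl(2\relu(t)+F_{v_i}\bigr),\qquad
 Y=f(X)+\sigma\sqrt{w(t)}\,\xi,\qquad
 w(t)=\frac{\rho}{2(\rho^2+t^2)},
 \label{eq:family}
\end{equation}
where $\xi\sim\N(0,1)$ is independent of $X$. The network has width at most
$2m$ and total weight at most $2\sqrt2/3$. Also
$\E w\leq\phi(0)\pi/2<1$. Hence \eqref{eq:model} holds whenever $2m\leq k$.

\begin{lemma}[Prediction and information kernels]
\label{lem:kernels}
There are nonnegative coefficients $\beta_q,\gamma_q$, depending on $\rho$
and vanishing for odd $q$, such that
\[
 \E[F_vF_{v'}]=\rho^3\sum_{q\geq0}\beta_q(v^\top v')^q,\qquad
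 \E[F_vF_{v'}/w]=\rho^4\sum_{q\geq0}\gamma_q(v^\top v')^q.
\]
The $q$th term of the first sum is $\E[F_{v,q}F_{v',q}]$, where $F_{v,q}$ is
the component of $F_v$ of Hermite degree $q$ in $z$. Moreover,
$\sum_q\gamma_q\leq C$, and $\beta_q\geq\underline\beta_q:=cq^{-4}$ for even
$q\geq2$.
\end{lemma}

\begin{proof}
Expand $(|g|-|s|)_+=\sum_qb_q(s)\her_q(g)$ in a standard Gaussian scalar $g$.
Only even $q$ occur, and $F_{v,q}=\rho b_q(t/\rho)\her_q(v^\top z)$.
Substituting $t=\rho s$ and $1/w=2\rho(1+s^2)$ gives both identities, with
\[
 \beta_q=\int b_q(s)^2\phi(\rho s)\,ds,\qquad
 \gamma_q=2\int(1+s^2)b_q(s)^2\phi(\rho s)\,ds.
\]
Parseval's identity bounds $\sum_q\gamma_q$ by
$\int(1+s^2)\E(|g|-|s|)_+^2\,ds<\infty$. The function $b_q$ is $1$-Lipschitz,
and $|b_q(0)|=2|\alpha_{q/2}|\in[cq^{-5/4},1]$. Integrating over
$|s|\leq|b_q(0)|/2$ gives $\beta_q\geq c|b_q(0)|^3\geq cq^{-4}$.
\end{proof}

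\section{Minimax learning in the conditional-mean model}
This section proves the two halves of Theorem~\ref{thm:minimax}.

\subsection{The lower bound}
Set $m=\max\{1,\lfloor c\kappa/\log^4(2\kappa)\rfloor\}$, let $q$ be the
least even integer with $2^q\geq4m$, and put
$\rho^3=72m\eps/\underline\beta_q$. When $c$ and $\eps$ are small enough,
$2m\leq k$ and $\rho\leq1$.

A random choice provides $e^{cd}$ unit vectors in $\R^{d-1}$ with pairwise
inner products in $[-1/2,1/2]$. Since $d\geq C\log(2\kappa)$, they contain
$m$ disjoint groups of a common size $K\geq e^{cd/2}$. Draw $v_i$ uniformly
from group $i$, independently, and use \eqref{eq:family} with all $a_i=1$.

Suppose that two tuples differ in $H$ positions. The $q$th tensor powers of
the $2H$ vectors in these positions have Gram matrix at least
$(1-2m2^{-q})I\succeq I/2$. By Lemma~\ref{lem:kernels}, the two networks
satisfy
\[
 \norm{f-f'}_2^2\geq\frac{\rho^3\underline\beta_qH}{9m^2}=\frac{8\eps H}{m}.
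\]
If $\norm{h-f}_2^2\leq\eps$, the member $f'$ of the family nearest to $h$ has
$\norm{f-f'}_2^2\leq4\eps$. A successful learner thus recovers the tuple to
Hamming distance $m/2$. A ball of this radius contains at most $2^mK^{m/2}$
of the $K^m$ tuples. By the distance-based Fano inequality~\cite{dw}, the
success probability is at most
\[
 \frac{\mathcal I+\log2}{\log\bigl(K^m/(2^mK^{m/2})\bigr)},
\]
where $\mathcal I$ is the mutual information between the tuple and the
sample. Success probability $2/3$ therefore requires $\mathcal I\geq cmd$.

Let $\bar f$ be the prior mean of $f$. Mutual information is at most the
average Kullback--Leibler divergence to the model with mean $\bar f$. Since
the $v_i$ are independent, Lemma~\ref{lem:kernels} gives
\[
 \mathcal I\leq\frac n{2\sigma^2}\E[(f-\bar f)^2/w]
 \leq\frac{Cn\rho^4}{\sigma^2m}.
\]
Hence
$n\geq c\sigma^2dm^2\rho^{-4}\geq c\sigma^2dm^{2/3}\eps^{-4/3}q^{-16/3}$.
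The lower bound follows from $m\geq c\kappa/\log^4(2\kappa)$ and
$q\leq C\log(2\kappa)$.

\subsection{The upper bound}
Put $s^2=1+\sigma^2$, so that $\E Y^2\leq s^2$. For $\gamma\in(0,1/2]$, let
$\bar Y$ be $Y$ clipped to $[-s/\gamma,s/\gamma]$. Define the linear
functional
\[
 Z(\psi)=\frac1n\sum_{i=1}^n\bar Y_i\psi(X_i)-\E[Y\psi(X)].
\]

\begin{lemma}[Clipped correlations]
\label{lem:clip}
Suppose $|\psi(x)|\leq|v^\top x|$ for a unit vector $v$. With probability at
least $1-2e^{-n\gamma^2}$,
$|Z(\psi)|\leq\zeta:=Cs\gamma\sqrt{\log(1/\gamma)}$.
\end{lemma}

\begin{proof}
Let $g=v^\top X$ and $R=\sqrt{8\log(1/\gamma)}$. Since
$\Prob\{|g|>R\}\leq2\gamma^4$, Cauchy--Schwarz gives
$\E[|g|^p\mathbf1_{\{|g|>R\}}]\leq2\gamma^2p!$ for integers $p\geq2$. A label
is clipped with probability at most $\gamma^2$, so the bias is at most
\[
 s\bigl(\E[g^2\mathbf1_{\{|Y|>s/\gamma\}}]\bigr)^{1/2}\leq s\gamma\sqrt{R^2+4}.
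\]
Splitting again at $|g|=R$ gives
$\E|\bar Y\psi|^p\leq3p!\,(sR)^2(sR/\gamma)^{p-2}$. Bernstein's inequality
now bounds the deviation from the mean by $CsR\gamma$ with the stated
probability.
\end{proof}

Set $\rho=(\kappa\eps)^{1/3}$, $\Lambda=\log((2+\sigma)/\eps)$ and
$\gamma=c\eps/(s\rho\Lambda)$, and take
$n=\lceil Cd\log(1/\eps)/\gamma^2\rceil$. This is within the bound of
Theorem~\ref{thm:minimax}. Fix an $\eps$-net of the sphere with at most
$(3/\eps)^d$ points. Among networks in $\Fk$ with atoms in the net, let
$f_{\widehat\mu}$ minimize
\[
 \norm h_2^2-\frac2n\sum_i\bar Y_ih(X_i).
\]
Moving the atoms of $f$ to the net gives a feasible $f_\nu$ with
$\norm{f_\nu-f}_2\leq\eps$. Write $e=\norm{f_{\widehat\mu}-f}_2$ and
$r=\norm{f_{\widehat\mu}-f_\nu}_2\leq e+\eps$. Optimality implies
\begin{equation}
 e^2\leq\eps^2+2Z(f_{\widehat\mu}-f_\nu).
 \label{eq:basic}
\end{equation}

Apply Lemma~\ref{lem:clip} to $u^\top x$, to $|u^\top x|$, and to
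$(|u^\top x|-|v^\top x|)/\dist(u,v)$, for all net points $u\neq\pm v$. All
these bounds hold with probability at least $2/3$. The first family shows
that the linear part of $f_{\widehat\mu}-f_\nu$ contributes at most
$2\zeta r$ to $Z$. The other two show that
$u\mapsto Z(|u^\top\cdot|)/\zeta$ is admissible in the definition of $\W$.
Consequently,
\[
 |Z(f_{\widehat\mu}-f_\nu)|\leq2\zeta r+\zeta\,\W(\widehat\mu,\nu)
 \leq C\zeta\sqrt\Lambda\,\rho\,(1+r/\sqrt\eps).
\]
For $k\leq1/\eps$, the last step is Proposition~\ref{prop:transport} with
$\sqrt{k/\rho}=\rho/\sqrt\eps\geq1$. For $k>1/\eps$, it follows from $\rho=1$
and $\W\leq2$. A small constant in $\gamma$ ensures
$C\zeta\sqrt\Lambda\rho\leq\eps/20$. Then \eqref{eq:basic} gives
$e^2\leq\eps^2+(2\eps+e\sqrt\eps)/10$, and so $e^2\leq\eps$.
Theorem~\ref{thm:minimax} follows.

\section{Lower bounds for low-degree predictors}
Fix $j\geq1$. We now use \eqref{eq:family} with $m=\lfloor k/2\rfloor$,
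weights $a_i$ uniform on $[0,1]$, and directions $v_i$ uniform on the cube
$\{\pm(d-1)^{-1/2}\}^{d-1}$, all independent. Let $\Pi$ project functions on
the cube onto Fourier degree at most $2j$, and let $K$ be its kernel:
$\Pi A(v)=\E_{v'}[K(v,v')A(v')]$. Write $A^\lo=\Pi A$ and $A^\hi=A-\Pi A$.

\subsection{Representing one component by the others}
A polynomial responds to a component through a finite Taylor expansion. The
next lemma obtains the derivatives along $A^\lo$ from the random weights of
other components, and those along $A^\hi$ from the label noise.

\begin{lemma}[A dual certificate for additive signals]
\label{lem:certificate}
Let $A$ map the cube to $\R^n$, let $m\geq(D+1)^4$, and put
$\mathbf Y=\sum_{i\leq m}a_iA(v_i)+\boldsymbol\xi$ with independent
$\boldsymbol\xi\sim\N(0,I_n)$. Let $\omega'=(a_i',v_i')_{i\leq D+1}$ consist
of $D+1$ further independent pairs. There are random variables
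$S_{rs}(\omega')$ such that, for every polynomial $P$ of degree at most $D$
and every bounded $\chi$,
\begin{equation}
 \E[P(\mathbf Y)\chi(a_1,v_1)]=\sum_{r+s\leq D}\frac1{r!\,s!}
 \E[P(\mathbf Y)\chi(a_1',v_1')S_{rs}(\omega')].
 \label{eq:certificate}
\end{equation}
For fixed $\omega',\omega''$, they satisfy
$|\E[S_{rs}(\omega')S_{rs}(\omega'')]|\leq3\,s!\,|Q_1|^r|Q_2|^s$, where
\[
 Q_1=\frac{2(D+1)^7}m\sum_{i,l}a_i'a_l''K(v_i',v_l''),\qquad
 Q_2=\sum_{i,l}a_i'a_l''\inner{A^\hi(v_i')}{A^\hi(v_l'')}.
\]
\end{lemma}

\begin{proof}
Let $G(y)=\E P(y+\sum_{i>D+1}a_iA(v_i)+\boldsymbol\xi)$, a polynomial of
degree at most $D$. Put $y^\lo=\sum_ia_i'A^\lo(v_i')$ and
$y^\hi=\sum_ia_i'A^\hi(v_i')$. The left side of \eqref{eq:certificate} equals
$\E[\chi(a_1',v_1')G(y^\lo+y^\hi)]$. By Taylor's formula it suffices to
arrange, for each fixed $\omega'$, that
\begin{equation}
 \E[P(\mathbf Y)S_{rs}(\omega')]=\partial_{y^\lo}^r\partial_{y^\hi}^sG(0).
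 \label{eq:derivatives}
\end{equation}

The orthonormal Legendre polynomials $p_i$ on $[0,1]$ satisfy
$p_i(0)^2=2i+1$ and $p_i'(0)^2=(2i+1)i^2(i+1)^2$. Set
$\ell_0=\sum_{i\leq D}p_i(0)p_i$ and $\ell_1=\sum_{i\leq D}p_i'(0)p_i$. For
uniform $a$ and every polynomial $p$ of degree at most $D$,
\[
 \E[\ell_0(a)p(a)]=p(0),\quad \E[\ell_1(a)p(a)]=p'(0),\quad
 \E\ell_0^2=(D+1)^2,\quad \E\ell_1^2\leq(D+1)^6.
\]
Choose disjoint index sets $I_1,\ldots,I_{D+1}$ of size
$N=\lfloor m/(D+1)\rfloor$. With $K_{\omega'}(v)=\sum_ia_i'K(v_i',v)$, define
\begin{gather*}
 B_g=\frac1N\sum_{i\in I_g}\ell_0(a_i),\qquad
 T_g(\omega')=\frac1N\sum_{i\in I_g}\ell_1(a_i)K_{\omega'}(v_i),\\
 S_{rs}(\omega')=\sqrt{s!}\inner{(y^\hi)^{\otimes s}}{\her_s(\boldsymbol\xi)}
 \prod_{g\leq r}T_g(\omega')\prod_{g>r}B_g.
\end{gather*}
Expanding the product selects one index $i$ from each set. Integration in
$a_i$ deletes that component from $\mathbf Y$, and for $g\leq r$ it also
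applies $\partial_{A(v_i)}$. The remaining $m-D-1$ components are
independent of the selected directions. Averaging $\partial_{A(v_i)}$ against
$K_{\omega'}(v_i)$ therefore yields $\partial_{y^\lo}$. Gaussian integration
by parts turns the Hermite factor into $\partial_{y^\hi}^s$. This proves
\eqref{eq:derivatives}.

For fixed $\omega',\omega''$, factors belonging to different sets $I_g$, or
to $\boldsymbol\xi$, are independent. Since $\E\ell_1=0$ and $K$ is a
projection kernel, $|\E[T_g(\omega')T_g(\omega'')]|\leq|Q_1|$. Since
$\E\ell_0=1$ and $N\geq(D+1)^3$, we have $\E B_g^2\leq1+1/(D+1)$, so these
factors contribute at most $3$ in total. The Hermite factors contribute
$s!\,Q_2^s$.
\end{proof}

\subsection{Overlap moments and the error bound}
\begin{lemma}[Overlap moments]
\label{lem:overlap}
For independent uniform $v,v'$ on the cube and every $p\geq2$,
\[
 \norm{K(v,v')}_p\leq(pd)^j,\qquad
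 \Bigl\lVert\sum_{i=1}^n\frac{F_v^\hi(X_i)F_{v'}^\hi(X_i)}{w(t_i)}\Bigr\rVert_p
 \lesssim_j p^{2j+3}\Bigl(\frac{n\rho^4}{d^{j+1}}+\sqrt n\rho^3\Bigr).
\]
\end{lemma}

\begin{proof}
Bonami's inequality~\cite[Chapter~9]{odonnell} states that
$\norm g_p\leq(p-1)^{\deg(g)/2}\norm g_2$ for functions on the cube. In
particular, $\norm{\Pi g}_p\leq p^j\norm g_2$. The first claim follows
because $\E K^2$ counts the characters of degree at most $2j$, of which
there are at most $d^{2j}$.

Let $W$ denote one summand in the second claim, and let
$\Gamma(v,v')=\E_X[F_vF_{v'}/w]$. This kernel depends only on the
coordinatewise product of $v$ and $v'$, so projecting in either variable has
the same effect. Thus $\E[W\mid v,v']=(I-\Pi)\Gamma$. The terms with
$q\leq2j$ in Lemma~\ref{lem:kernels} are annihilated by $I-\Pi$. The other
terms sum to at most $C\rho^4(v^\top v')^{2j+2}$. Since
$\norm{v^\top v'}_p\leq\sqrt{p/(d-1)}$, we obtain
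\[
 \norm{\E[W\mid v,v']}_p\lesssim_j\rho^4(p/d)^{j+1}.
\]
With $g=v^\top z$, we have $F_v^2/w\leq2\rho^3g^2(1+g^2)$ pointwise.
Cauchy--Schwarz and the bound on $\Pi$ give
\[
 \norm W_p\leq\bigl(1+(2p)^j\bigr)^2\norm{F_v^2/w}_p\lesssim_jp^{2j+2}\rho^3.
\]
Given $v,v'$, the $n$ summands are independent. By symmetrization and
Khintchine's inequality, their conditionally centered sum has $L^p$ norm at
most $C\sqrt{pn}\norm W_p$. Adding the conditional means finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdegree}]
Set $q=2j+4$, $c_j=\underline\beta_q/30$ and
$\rho^3=60m\eps/\underline\beta_q$. Then $\rho^3\leq2m/k\leq1$. If
$\eps=c_j/k$, then $\rho\geq1/2$ and $w\leq1$, which proves the assertion
about the conditional variance.

Condition on the inputs and divide $Y_i$ by $\sigma\sqrt{w(t_i)}$. This
preserves the degree of a predictor and puts the labels in the form of
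Lemma~\ref{lem:certificate}, with
\[
 A(v)_i=\frac{2\relu(t_i)+F_v(X_i)}{3m\sigma\sqrt{w(t_i)}}.
\]
The term $2\relu(t_i)$ is constant in $v$ and does not enter $A^\hi$. The
hypotheses give $m\geq Ld^j/3$ and
$n\lesssim_j\sigma^2m^2d^{j+1}/(L\rho^4)$. By Lemma~\ref{lem:overlap},
\[
 \norm{Q_1}_{2D}\lesssim_j\frac{D^{j+9}}L,\qquad
 \norm{Q_2}_{2D}\lesssim_jD^{2j+5}
 \Bigl(\frac1L+\frac{\rho\,d^{(j+1)/2}}{\sigma m}\Bigr)
 \lesssim_j\frac{D^{2j+5}}L.
\]
For large $C_j$, both norms are at most one and $m\geq(D+1)^4$.

We may assume that $P$ is square integrable. Let $P_q$ and $f_q$ be the
components of $P$ and $f(X_0)$ of Hermite degree $q$ in $z_0$. Then $P_q$ is
a degree-$D$ predictor and $\norm{P-f(X_0)}_2\geq\norm{P_q-f_q}_2$. Since $q$
is even, all cross terms in $\E f_q^2$ are nonnegative, and
\begin{equation}
 \norm{f_q}_2^2\geq\frac{\rho^3\beta_q}{27m}>2\eps.
 \label{eq:signal}
\end{equation}
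Put $\chi(a,v)=aF_{v,q}(X_0)$. Exchangeability gives
$\E[P_qf_q]=\frac13\E[P_q\chi(a_1,v_1)]$. To bound a term of
\eqref{eq:certificate}, write the square of the average over $\omega'$ using
two independent copies, and integrate over $X_0$ by
Lemma~\ref{lem:kernels}:
\[
 \norm{\E_{\omega'}[\chi(a_1',v_1')S_{rs}(\omega')]}_2^2
 \leq3\,s!\,\rho^3\beta_q\,
 \E\bigl[\inner{v_1'}{v_1''}^q|Q_1|^r|Q_2|^s\bigr]
 \lesssim_js!\,\rho^3\beta_q\,d^{-j-2}.
\]
The last step is H\"older's inequality, which applies because
$1/2+(r+s)/(2D)\leq1$. The series $\sum_{r,s}1/(r!\sqrt{s!})$ converges.
Hence \eqref{eq:certificate}, \eqref{eq:signal} and $m\leq d^{j+1}$ imply
\[
 (\E[P_qf_q])^2\lesssim_jd^{-1}\norm{P_q}_2^2\norm{f_q}_2^2.
\]
The hypotheses force $d\geq L\geq2^{C_j}$, so for large $C_j$ the left side
is at most $\frac12\norm{P_q}_2^2\norm{f_q}_2^2$. Therefore
$\norm{P_q-f_q}_2^2\geq\norm{f_q}_2^2/2>\eps$.
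\end{proof}

\section{Polynomial learning with cubic sample complexity}
We turn to Theorem~\ref{thm:algorithm}. Write
$f=\sum_ia_i\relu(u_i^\top x)$ and let $M_j$ be its moment matrices. Let $J$
be the least power of two above $C\eps^{-2/3}$, and set
\[
 \eta=\frac{c\,\eps}{\log(2d)\log(2J)},
\]
with $c$ small enough that $\eta J^{3/2}\leq1$.

For the analysis, replace $Y$ by zero whenever $f(X)$ exceeds
$C\sqrt{\log(2d(1+\sigma)/\eps)}$. The function $f$ is $1$-Lipschitz with
mean at most $1/2$. By Gaussian concentration, with probability $0.99$ this
replacement changes none of the examples used. We may thus assume
\begin{equation}
 \E[Y^2\mid X]\leq B=\tO(1+\sigma^2),\qquad
 \norm{\E[Y\mid X]-f}_2\leq\eta^3.
 \label{eq:labels}
\end{equation}

For $j\leq J$ we construct matrices $V_j$ with $N_j$ orthonormal columns in
$(\R^d)^{\otimes j}$, possibly with $N_j=0$. For $j\geq2$ they have the form
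$V_j=(V_a\otimes V_b)O_j$ with $a+b=j$, and only $O_j$ is stored. The
algorithm returns zero if some $N_j$ exceeds $2/\eta$ or if it exceeds its
sample budget. Neither happens when all matrix estimates are accurate.

\subsection{Multilinear Hermite queries}
Put $T=4J^2$. Given $x$, draw independent standard Gaussian vectors
$g_1,\ldots,g_T$ with average $\bar g$, and set $z_l=x/\sqrt T+g_l-\bar g$.
For $x=X$, the $z_l$ are independent standard Gaussians with
$X=T^{-1/2}\sum_lz_l$. For $q\leq2J$ define
\[
 \Psi_q=\frac{T^{q/2}}{\sqrt{q!}\binom Tq}
 \sum_{l_1<\cdots<l_q}z_{l_1}\otimes\cdots\otimes z_{l_q}.
\]
These tensors are orthogonal for different $q$, and
\begin{equation}
 \E[\Psi_q\mid X]=\her_q(X),\qquad
 \E\inner A{\Psi_q}^2=\frac{T^q}{q!\binom Tq}\norm A_\Frob^2\leq2\norm A_\Frob^2.
 \label{eq:psi}
\end{equation}
For the first identity, the conditional mean of
$\exp(\sum_l(y_l^\top z_l-\norm{y_l}^2/2))$ is $\exp(y^\top X-\norm y^2/2)$
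with $y=T^{-1/2}\sum_ly_l$; compare multilinear coefficients. The second
uses the orthogonality of the summands and $T\geq q^2$.

The required contractions take polynomial time. Let $\Sigma_j[l,l']$ be
$V_j^\top$ applied to the sum of $z_{l_1}\otimes\cdots\otimes z_{l_j}$ over
$l\leq l_1<\cdots<l_j\leq l'$. Grouping terms by the value of $l_a$ gives
\[
 \Sigma_{a+b}[l,l']=O_{a+b}^\top\sum_{i=l}^{l'}
 \bigl(\Sigma_a[l,i]-\Sigma_a[l,i-1]\bigr)\otimes\Sigma_b[i+1,l'].
\]
This is a dynamic program over $O(JT^2)$ vectors. Two further uses of the
formula without the matrix $O$ compute $U^\top\Psi_{2j}U$ for
$U=V_a\otimes V_b$.

\begin{lemma}[Estimation in operator norm]
\label{lem:estimate}
Let $U=V_a\otimes V_b$ with $j=a+b\leq J$, or let $U=I_d$ with $j=1$. Put
$r(U)=\tr(U^\top\Sym_jU)$. For $\theta\in[\eta,1]$, the matrix
$U^\top M_jU$ can be estimated in polynomial time to operator error
$\theta/2$, with failure probability $1/(100J)$, from
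\[
 \tO\bigl(Bj^{5/2}(1+r(U))/\theta^2\bigr)
\]
samples independent of $U$. Moreover, $r(V_a\otimes V_b)\leq N_a(1+d/a)^b$.
\end{lemma}

\begin{proof}
Let $U_1,\ldots,U_N$ be the columns of $U$. For a unit vector $y\in\R^N$,
\[
 \E\norm{U^\top\her_{2j}(X)Uy}^2
 =\sum_i\norm{\Sym_{2j}(U_i\otimes Uy)}_\Frob^2
 \leq\sum_i\norm{\Sym_jU_i}_\Frob^2=r(U).
\]
For each example, let $\Xi$ be the average of $N$ conditionally independent
copies of the symmetric part of $U^\top\Psi_{2j}U$. By \eqref{eq:psi},
$\norm{\E\Xi^2}_\op\leq r(U)+2$. Thus $A=Y\Xi/\alpha_j$ satisfies
$\norm{\E A^2}_\op\leq v:=CBj^{5/2}(1+r(U))$. By \eqref{eq:hermite} and
\eqref{eq:labels}, its mean is within $CJ^{5/4}\eta^3\leq\theta/8$ of
$U^\top M_jU$.

Clip the eigenvalues of $A$ at $\pm8v/\theta$, in the manner
of~\cite{minsker}. The change lies between $\pm\theta A^2/(8v)$ in the
semidefinite order, so the mean moves by at most $\theta/8$. By the matrix
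Bernstein inequality~\cite{tropp}, the average of $n$ clipped copies is
within $\theta/4$ of its mean except with probability
$2N\exp(-cn\theta^2/v)$. This proves the first assertion.

The partial trace of $\Sym_i$ over its last factor is
$\frac{i+d-1}i\Sym_{i-1}$. Applying this identity $b$ times gives
$r(V_a\otimes V_b)\leq\tr(\Sym_j(V_aV_a^\top\otimes I))\leq N_a(1+d/a)^b$.
\end{proof}

\subsection{Spectral truncation and a monotone potential}
To \emph{truncate $U$ at $\theta$}, compute the estimate of
Lemma~\ref{lem:estimate}, let $O_j$ contain its eigenvectors with eigenvalue
at least $\theta$, and set $V_j=UO_j$. Let $\Phi_j$ have columns
$\sqrt{a_i}u_i^{\otimes j}$, so that $M_j=\Phi_j\Phi_j^\top$. With
$P_j=V_jV_j^\top$, define
\[
 \lambda_j=\norm{\Phi_j^\top(I-P_j)\Phi_j}_\op,\qquad
 G_j=\Phi_j^\top P_j\Phi_j,\qquad
 E_j(\tau)=\tr(G_j-\tau I)_+\quad(\tau\geq0).
\]
The potential $E_j(\tau)$ lies in $[0,1]$. Since
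$\norm{\Phi_j}_\Frob\leq1$, the loss $\lambda_j$ controls the moment error:
\begin{equation}
 \norm{M_j-P_jM_jP_j}_\Frob^2
 \leq2\norm{(I-P_j)\Phi_j\Phi_j^\top}_\Frob^2\leq2\lambda_j.
 \label{eq:loss}
\end{equation}

\begin{lemma}[One truncation]
\label{lem:truncate}
Suppose $V_j$ is obtained by truncating $V_a\otimes V_b$ at $\theta$ with an
accurate estimate. Then
\[
 \lambda_j\leq\lambda_a+\lambda_b+2\theta,\qquad N_j\leq2/\theta,\qquad
 E_j(\tau)\leq E_a(\tau)\quad\text{for all }\tau\geq0.
\]
Furthermore, every index $i$ with $\tr G_i\geq\tr G_j$ satisfies
\begin{equation}
 N_j-N_i\leq\frac2\theta\bigl(E_i(\theta/2)-E_j(\theta/2)\bigr).
 \label{eq:potential}
\end{equation}
Similarly, truncating $I_d$ at $\theta$ gives $\lambda_1\leq2\theta$ and
$N_1\leq2/\theta$.
\end{lemma}

\begin{proof}
Decompose
\[
 I-P_j=(I-P_a)\otimes I+P_a\otimes(I-P_b)+(P_a\otimes P_b-P_j).
\]
After conjugation by $\Phi_j$, the first term is the entrywise product of
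$\Phi_a^\top(I-P_a)\Phi_a$ with a positive semidefinite matrix whose diagonal
is at most one. Its norm is at most $\lambda_a$ by the Schur product theorem.
The second term is bounded by $\lambda_b$ in the same way. The third has the
norm of $U^\top M_jU$ on the discarded subspace, which is at most
$3\theta/2$.

Next, $G_j\preceq G_a\circ H$ for a matrix $H\succeq0$ with diagonal at most
one. With $A=(G_a-\tau I)_+$, this gives $G_j\preceq A\circ H+\tau I$. Hence
$E_j(\tau)\leq\tr(A\circ H)\leq E_a(\tau)$.

All $N_j$ eigenvalues of $V_j^\top M_jV_j$ are at least $\theta/2$, and they
are the nonzero eigenvalues of $G_j$. Thus
$N_j\theta/2=\tr G_j-E_j(\theta/2)\leq1$. Since $G_i$ has rank at most $N_i$,
we also have $N_i\theta/2\geq\tr G_i-E_i(\theta/2)$. Subtracting proves
\eqref{eq:potential}. The bounds on the discarded and retained subspaces
apply equally to $U=I_d$.
\end{proof}

\subsection{The threshold schedule and the final error bound}
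Obtain $V_1$ by truncating $I_d$ at $\eta$. For $m=1,2,4,\ldots,J/2$, phase
$m$ constructs $V_{m+1},\ldots,V_{2m}$. Let $R$ be the largest power of two
not exceeding $\min\{m,2d\}$, and put $s=m/R$ and $\eta_m=\eta m^{3/2}$.
Write $\low(p)$ for the largest power of two dividing $p$. In round
$p=1,\ldots,R$, set $a=m+(p-1)s$. For each $b=1,\ldots,s$, obtain $V_{a+b}$
by truncating $V_a\otimes V_b$ at
\[
 \theta_p=\eta_m\low(p)/R\in[\eta,1].
\]
All factors used in a round are fixed before it starts, so its $s$ estimates
can share one fresh batch.

\begin{lemma}[Loss and average dimension]
\label{lem:schedule}
If all estimates are accurate, then for every $j\leq J$ and every phase,
\[
 \lambda_j\leq C\eta j^{3/2}\log(2d),\qquad
 N_j\leq\frac C{\eta\sqrt j},\qquad
 \sum_{p=0}^{R-1}N_{m+ps}\leq\frac{CR\log(2d)}{\eta_m}.
\]
\end{lemma}

\begin{proof}
The thresholds of a phase sum to at most $C\eta_m\log(2d)$. With
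$\bar\lambda_m=\max_{j\leq m}\lambda_j$, Lemma~\ref{lem:truncate} gives
\[
 \bar\lambda_{2m}\leq\bar\lambda_m+R\bar\lambda_{m/R}+C\eta_m\log(2d).
\]
The running maximum of $\bar\lambda_m/m$ over powers of two therefore grows
by at most $C\eta\sqrt m\log(2d)$ in phase $m$. Summing this geometric series
proves the first bound. The second follows from $\theta_p\geq\eta\sqrt m$.

For the third, write $n_p=N_{m+ps}$. The final threshold of the previous
phase, or the initial truncation if $m=1$, gives $n_0\leq6/\eta_m$. For every
$\tau\geq0$, the potential $E_{m+ps}(\tau)$ is nonincreasing in $p$; the case
$\tau=0$ is the trace condition in \eqref{eq:potential}. Rounds with
$\low(p)=2^l$ share a threshold, and their intervals $(p-2^l,p]$ are
disjoint. Summing \eqref{eq:potential} over them yields
\[
 \sum_{p<R:\ \low(p)=2^l}(n_p-n_{p-2^l})_+\leq\frac{2R}{2^l\eta_m}.
\]
Expand each $n_p-n_0$ by deleting the nonzero binary digits of $p$, starting
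from the lowest. An increment of length $2^l$ occurs in $2^l$ of these
expansions. Each of the $\log_2R$ lengths thus contributes at most
$2R/\eta_m$ to $\sum_p(n_p-n_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
All $J$ estimates are accurate with probability at least $0.99$. In phase
$m$, either $s=1$ and $R=m\leq2d$, or $d<R\leq2d$. In both cases
$(1+d/m)^s\leq6d/R$. By Lemmas~\ref{lem:estimate} and~\ref{lem:schedule}, the
number of samples used in the phase is
\[
 \tO\Bigl(Bm^{5/2}\cdot\frac dR\cdot\frac{R^2}{\eta_m^2}
 \sum_{p<R}(1+N_{m+ps})\Bigr)
 =\tO\Bigl(\frac{Bd}{\eta^3}\cdot\frac{R^2}{m^2}\Bigr)=\tO(Bd\eps^{-3}).
\]
There are $\log_2J$ phases, and $V_1$ costs $\tO(Bd\eta^{-2})$ samples.

Draw one more batch of size $n$. Estimate the constant and linear Hermite
coefficients of $f$ by sample means, and call the resulting affine function
$\widehat\ell$. For $1\leq j\leq J$, let $\widehat A_j$ be the sample mean of
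$YV_j^\top\Psi_{2j}V_j/\alpha_j$. Define
\[
 h_0(x)=\widehat\ell(x)+\sum_{j=1}^J\alpha_j
 \inner{V_j\widehat A_jV_j^\top}{\her_{2j}(x)}.
\]
By \eqref{eq:hermite}, \eqref{eq:labels}, \eqref{eq:psi} and \eqref{eq:loss},
\[
 \E\norm{h_0-f}_2^2\leq
 \frac{CB}n\Bigl(d+\sum_{j\leq J}N_j^2\Bigr)+\eta^6
 +2\sum_{j\leq J}\alpha_j^2\lambda_j+CJ^{-3/2}.
\]
Lemma~\ref{lem:schedule} bounds the two sums by $C\eta^{-2}\log(2J)$ and
$C\eta\log(2d)\log(2J)$. With $n=\tO(B(d+\eps^{-2})/\eps)$ and our choices
of $J$ and $\eta$, the right side is at most $\eps/100$.

Finally, replace each $\her_{2j}(x)$ in $h_0$ by the average of
$n'=\lceil C/\eps\rceil$ independent copies of $\Psi_{2j}$, and fix their
auxiliary Gaussians. The result is a circuit $h$ of polynomial size. By
\eqref{eq:psi},
\[
 \E\norm{h-h_0}_2^2\leq\frac2{n'}\sum_j\alpha_j^2\,
 \E\lVert\widehat A_j\rVert_\Frob^2\leq\eps/100,
\]
because the sum is bounded by a universal constant. Markov's inequality and
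the two earlier failure probabilities give $\norm{h-f}_2^2\leq\eps$ with
probability at least $2/3$.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:minimax} is unconditional. No refinement of a learner for
model \eqref{eq:model} can lower the exponent of $1/\eps$ below $4/3$,
whatever its running time and output width. Theorem~\ref{thm:lowdegree}
concerns a restricted class of predictors. It is evidence of a barrier for
polynomial time, and it does not rule out all polynomial-time algorithms.
In this sense, Theorems~\ref{thm:lowdegree} and~\ref{thm:algorithm} identify
$d\eps^{-3}$ as the optimal width-independent sample bound for efficient
learning under bounded conditional variance.

Three questions remain open. Our algorithm returns a polynomial, and we do
not know whether a positive network can be found at the same sample cost.
It also uses the pointwise variance bound, so the efficient exponent in the
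full model \eqref{eq:model} could exceed three. Finally, for $k\ll1/\eps$ we
have no efficient learner matching the low-degree threshold
$\sigma^2dk^{5/3}\eps^{-4/3}$.

\end{document}
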